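# A Direct Proof That Every M-Matrix Has Regular Incomplete LU-Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meijerink and van der Vorst proved that a nonsingular M-matrix has a unique incomplete LU-decomposition for every prescribed set of off-diagonal zeros, and that the associated splitting is regular. A short, self-contained proof of this theorem is given. The defining equations are solved row by row, and one inequality, $UA^{-1}\ge I$, keeps the pivots positive. The proof needs no Schur complements, no spectral radius and no auxiliary positive vector.

**1. Introduction.** A large sparse linear system $Ax=b$ is often solved with the help of sparse triangular matrices $L$ and $U$ whose product is close to $A$. With $A=LU-R$, one may iterate according to

$$LUx_{m+1}=Rx_m+b, \tag{1.1}$$

or use $LU$ as a preconditioner. For a general matrix, the computation of such factors can break down on a zero pivot.

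In [6, Theorem 2.3], Meijerink and van der Vorst show that this never happens for an M-matrix,\* whichever off-diagonal entries of the factors are required to vanish, and that the resulting splitting is regular.\*\* Their proof, which is followed in [7], shows that every intermediate matrix of the elimination is an M-matrix. It relies on a theorem of Ky Fan [2] and on a comparison theorem proved by means of spectral radii. Extensions to H-matrices are given in [5] and [10].

The simplest earlier proof known to us replaces these two theorems by computations with a vector $v>0$ for which $Av>0$; see [3] for this description of M-matrices and [1] for its use in incomplete decompositions. That proof still carries the M-matrix property through each deletion and each elimination step.

We shall carry only signs and the equation $LU=A+R$. Multiplying this equation by $L^{-1}$ and $A^{-1}$ then shows that the pivots are positive. Our contribution is this proof; no novelty is claimed for the statements.

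In Section 2 we prove the theorem and deduce its symmetric form and the convergence of (1.1). In Section 3 we recover the comparison of factors behind the stability result of [6]. In Section 4 the proof is compared with earlier ones.

\* A real square matrix is called a *Z-matrix* if none of its off-diagonal entries is positive. As in [6], an *M-matrix* is a nonsingular Z-matrix with a nonnegative inverse. All inequalities are entrywise.

\*\* The splitting $A=K-R$ is called *regular* if $K^{-1}$ exists and both $K^{-1}$ and $R$ are nonnegative.

**2. Existence of Incomplete LU-Decompositions.**

*Notation.* All matrices are real and of order $n$, and $L=(l_{ij})$, $U=(u_{ij})$, $R=(r_{ij})$. We write $A=(a_{ij})$ and $A^{-1}=(g_{ij})$. A *pattern* $P$ is any set of index pairs $(i,j)$ with $i\ne j$.

Two observations precede the main theorem. The first is the familiar rule for inverting a triangular matrix.

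THEOREM 2.1. *If $T$ is a triangular Z-matrix whose diagonal part $D$ has positive diagonal entries, then $T^{-1}\ge D^{-1}\ge0$.*

*Proof.* We have $T=D(I-N)$ with $N\ge0$ strictly triangular. Hence $T^{-1}=(I+N+\cdots+N^{n-1})D^{-1}\ge D^{-1}$. □

The second observation supplies the pivots. It does not require $U$ to be triangular, so it applies to an unfinished decomposition.

THEOREM 2.2. *Let $A$ be nonsingular with $A^{-1}\ge0$, let $L$ be unit lower triangular, and suppose that*

$$L\text{ and }U\text{ are Z-matrices},\qquad R\ge0,\qquad LU=A+R. \tag{2.1}$$

*Then $u_{ii}g_{ii}\ge1$, and so $u_{ii}>0$, for every $i$.*

*Proof.* Theorem 2.1 gives $L^{-1}\ge I$, so

$$UA^{-1}=L^{-1}(I+RA^{-1})\ge I. \tag{2.2}$$

On the diagonal this reads $1\le\sum_j u_{ij}g_{ji}\le u_{ii}g_{ii}$, because the terms with $j\neq i$ are nonpositive. □

We can now prove the theorem of Meijerink and van der Vorst.

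THEOREM 2.3. *Let $A$ be an M-matrix and $P$ a pattern. There is exactly one triple $(L,U,R)$, with $L$ unit lower triangular and $U$ upper triangular, such that $A=LU-R$ and*

$$l_{ij}=u_{ij}=0\quad\text{for }(i,j)\in P,\qquad r_{ij}=0\quad\text{for }(i,j)\notin P.$$

*This triple satisfies (2.1), and the splitting $A=LU-R$ is regular.*

*Proof.* Put

$$s_{ij}=a_{ij}-\sum_{k<\min(i,j)}l_{ik}u_{kj}.$$

For matrices of the prescribed form, entry $(i,j)$ of the equation $LU=A+R$ is

$$\begin{aligned}
-r_{ij}&=s_{ij}&&\text{if }(i,j)\in P,\\
u_{ij}&=s_{ij}&&\text{if }(i,j)\notin P,\ i\le j,\\
l_{ij}u_{jj}&=s_{ij}&&\text{if }(i,j)\notin P,\ i>j.
\end{aligned} \tag{2.3}$$

Start from $L=I$, $U=A$, $R=0$, for which (2.1) holds. For $i=1,\dots,n$, overwrite row $i$ of the three matrices by inserting the prescribed zeros (including $u_{ij}=0$ for $j<i$) and solving (2.3) for $j=1,\dots,n$ in turn. Each $s_{ij}$ involves only entries fixed earlier.

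Suppose that (2.1) holds before row $i$ is treated. By Theorem 2.2 the divisors $u_{jj}$, $j<i$, are positive, so each equation has exactly one solution. For $j\ne i$ we have $s_{ij}\le0$, since $a_{ij}\le0$ and each $l_{ik}u_{kj}$ is a product of two nonpositive entries fixed earlier. The new entries therefore have the signs required in (2.1). The equation $LU=A+R$ holds in row $i$ by (2.3), and its other rows are unaffected because column $i$ of $L$ is still that of $I$. Thus (2.1) is preserved.

At the end $U$ is upper triangular, and its diagonal is positive by Theorem 2.2. Theorem 2.1 gives $(LU)^{-1}=U^{-1}L^{-1}\ge0$, so the splitting is regular. Every triple of the prescribed form must satisfy (2.3), where each value was forced by the earlier ones, so the triple is unique. □

This completes the proof of the main theorem. Its symmetric form [6, Theorem 2.4] follows from uniqueness. We fix the signs of the columns of the factor by requiring a positive diagonal.

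THEOREM 2.4. *Let $A$ be a symmetric M-matrix and let the pattern $P$ be symmetric. There is exactly one pair $(C,R)$, with $C$ lower triangular with positive diagonal, such that $A=CC^T-R$, $C$ vanishes on $P$, and $R$ vanishes outside $P$. The matrix $R$ is symmetric and the splitting is regular.*

*Proof.* Take $(L,U,R)$ from Theorem 2.3 and let $D$ be the diagonal part of $U$. The triple $(U^TD^{-1},DL^T,R^T)$ meets the same requirements, so $U=DL^T$ and $R=R^T$. Hence $C=LD^{1/2}$ has the stated properties.

Conversely, let $(C,R')$ be any such pair and let $E$ be the diagonal part of $C$. Theorem 2.3 gives $(CE^{-1},EC^T,R')=(L,U,R)$. Thus $E^2=D$ and $C=LD^{1/2}$. □

Convergence [6, Theorem 2.5] is a case of Varga's theorem on regular splittings [9, Theorem 3.13]. We include a standard argument for completeness.

THEOREM 2.5. *With $A$, $L$, $U$ and $R$ as in Theorem 2.3, the iterates (1.1) tend to $A^{-1}b$ for all $b$ and $x_0$.*

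*Proof.* Let $K=LU$, $H=K^{-1}R\ge0$, $e=(1,\dots,1)^T$ and $v=A^{-1}e$. A nonsingular matrix has no zero row, so $v>0$ and $K^{-1}e>0$. Therefore $Hv=v-K^{-1}e\le\theta v$ for some $\theta$ with $0\le\theta<1$. Choose $c$ with $|x_0-A^{-1}b|\le cv$. Then

$$|x_m-A^{-1}b|=|H^m(x_0-A^{-1}b)|\le c\,\theta^m v\to0.\qquad\square$$

**3. Size of the Factors.** The stability result [6, Theorem 3.2] rests on the fact that deleting entries does not enlarge the multipliers. This can also be read from (2.3).

THEOREM 3.1. *Let $A$ be an M-matrix, and let $L,U$ and $L',U'$ be its factors for patterns $P$ and $P'$ with $P\subset P'$. Then $L\le L'$ and $U\le U'$.*

*Proof.* We use induction over the positions $(i,j)$, in the order of the construction. For $k<\min(i,j)$ we have $l_{ik}\le l'_{ik}\le0$ and $u_{kj}\le u'_{kj}\le0$. Hence $s_{ij}\le s'_{ij}$.

If $(i,j)\in P'$, the primed entry is zero and the unprimed entry is nonpositive. Otherwise $(i,j)$ lies in neither pattern. For $i\le j$ we then have $u_{ij}=s_{ij}\le s'_{ij}=u'_{ij}$. For $i>j$, the inequalities $s_{ij}\le s'_{ij}\le0$ and $0<u_{jj}\le u'_{jj}$ give

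$$l_{ij}=s_{ij}/u_{jj}\le s'_{ij}/u'_{jj}=l'_{ij}.\qquad\square$$

*Note.* The empty pattern gives the complete decomposition $A=LU$. For an M-matrix, therefore, no incomplete multiplier exceeds the corresponding complete one in absolute value.

**4. Comparison with Other Proofs.** We describe the two earlier arguments and then state what has been removed.

*The original proof* [6]. Ky Fan's theorem shows that an elimination step preserves M-matrices. A comparison theorem, based on two results from [9], shows that a deletion does so too. The factors are then assembled from a product of elimination matrices, a commutation rule collects the deleted entries into $R$, and uniqueness is obtained by equating entries.

*The proof with a positive vector* (compare [1], [3]). One first obtains $v>0$ with $Av>0$, and notes that deleting off-diagonal entries preserves this inequality. After the deletions in the first row and column, write

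$$\begin{pmatrix}\alpha&-p^T\\-q&B\end{pmatrix}\begin{pmatrix}v_1\\ v'\end{pmatrix}=\begin{pmatrix}f_1\\ f'\end{pmatrix}>0,\qquad p,q\ge0.$$

Then $\alpha>0$, and the Schur complement $S=B-qp^T/\alpha$ is a Z-matrix with $Sv'=f'+qf_1/\alpha>0$. One applies induction to $S$, assembles $L$, $U$ and $R$ from the blocks, and proves uniqueness by equating entries. If the elimination is arranged by rows, the assembly can be avoided, but the vector $v$ and an induction on the inequalities $(Uv)_i>0$ remain.

*The present proof.* Both arguments need the signs of the entries, the inverses of triangular Z-matrices, and the equations (2.3) for uniqueness. The proof of Theorem 2.3 uses these same ingredients and adds only (2.2) and its diagonal. In particular:

1. The hypothesis $A^{-1}\ge0$ is used as it stands, and only in Theorem 2.2. No other description of M-matrices is needed.
2. The induction hypothesis (2.1) contains only the equation to be solved and the signs of the entries. No dominance or inverse-positivity of a reduced matrix has to be maintained.
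3. One pass through (2.3) gives both existence and uniqueness.

Several ingredients are not ours. The equations (2.3) are the usual Doolittle recurrences for incomplete factors, and it is known that they determine the factors once the pivots are nonzero; see [6] and, recently, [8, Lemma 3.1]. Regarding an unfinished elimination as a factorization that starts from $L=I$, $U=A$ is also standard.

The closest relative of (2.2) known to us is the identity $Uv=L^{-1}Av$ for an unfinished elimination with $R=0$. It is used in the GTH algorithm for computing pivots without cancellation [4, Section 3.2]. Indeed, multiplying (2.2) by $e$ gives $Uv\ge e$ for $v=A^{-1}e$, which is the inequality that the second proof maintains step by step. We have not seen (2.2) itself used to prove Theorem 2.3, although so elementary an argument may have been noticed before. References [1], [3], [5], [7] and [10] are cited from memory, for attribution only, and none of our proofs depends on a cited result.

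**5. Conclusions.** For every nonsingular M-matrix and every off-diagonal pattern, the existence, uniqueness and regularity of the incomplete LU-decomposition follow from its defining equations and the inequality $UA^{-1}\ge I$. The same inequality gives the bound $u_{ii}\ge1/(A^{-1})_{ii}$, which does not depend on the pattern. The symmetric form, the convergence of (1.1) and the comparison of multipliers also follow without Ky Fan's theorem or any spectral theory.

**References**

1. O. AXELSSON, *Iterative Solution Methods*, Cambridge Univ. Press, Cambridge, 1994.
2. KY FAN, "Note on M-matrices," *Quart. J. Math. Oxford Ser.* (2), v. 11, 1960, pp. 43–49.
3. M. FIEDLER & V. PTÁK, "On matrices with non-positive off-diagonal elements and positive principal minors," *Czechoslovak Math. J.*, v. 12, 1962, pp. 382–400.
4. B. IANNAZZO, M. NAJAFI KALYANI & F. POLONI, "The mmatrix toolbox: componentwise accurate algorithms for M-matrices with triplet representation," arXiv:2607.05437, 2026.
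5. T. A. MANTEUFFEL, "An incomplete factorization technique for positive definite linear systems," *Math. Comp.*, v. 34, 1980, pp. 473–497.
6. J. A. MEIJERINK & H. A. VAN DER VORST, "An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix," *Math. Comp.*, v. 31, 1977, pp. 148–162.
7. Y. SAAD, *Iterative Methods for Sparse Linear Systems*, 2nd ed., SIAM, Philadelphia, 2003.
8. J. SCOTT & M. TŮMA, "Backward error and scaling in level-based ILU(k) and IC(k) preconditioners," arXiv:2611.30282, 2026.
9. R. S. VARGA, *Matrix Iterative Analysis*, Prentice-Hall, Englewood Cliffs, N.J., 1962.
10. R. S. VARGA, E. B. SAFF & V. MEHRMANN, "Incomplete factorizations of matrices and connections with H-matrices," *SIAM J. Numer. Anal.*, v. 17, 1980, pp. 787–793.
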